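# Beyond Three Quarters for Maximum Non-Clashing Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Maximum Non-Clashing Teaching (MNCT), a teacher gives each target at most $k$ labeled examples and tries to separate as many target pairs as possible. The best known approximation ratio is $3/4$ for fixed $k$, and it falls toward $1-1/e$ when $k$ is part of the input. We show that the achievable ratio instead approaches one exponentially fast. For every fixed $k$, we give a deterministic polynomial-time algorithm with ratio strictly above $1-4^{-k}$, and for arbitrary $k$ we obtain $1-4^{-k}-\varepsilon$. When only positive examples are allowed, we beat $3/4$ by an absolute constant for every fixed $k$, although the natural LP has integrality gap $3/4$. Both versions admit a quasi-polynomial-time approximation scheme for fixed $k$, and under the Exponential Time Hypothesis neither admits a polynomial-time scheme, even for $k=1$. Finally, with weights on the pairs, beating $3/4$ in the positive version is NP-hard for every fixed $k$.

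## 1 Introduction

Machine teaching studies how few well-chosen examples suffice to convey a target to a learner. In the non-clashing model of Kirkpatrick et al. (2019), each target receives a set of correctly labeled examples, and two targets *clash* if each is consistent with the examples of the other. A teaching map without clashes allows teaching without collusion.

A given budget may be too small to remove every clash. Anonymous (2026) therefore proposed maximizing the number of non-clashing pairs, either with arbitrary examples (MNCT) or with positive examples only (MNCT$^+$). Their main theorem rounds a configuration LP. For $1\le r\le k$ and $q=\lceil k/r\rceil$, it gives ratio $1-(1-1/(2q))^{2q}$ in time $|\mathcal X|^{O(r)}\mathrm{poly}(|\mathcal C|,k)$, where $\mathcal X$ is the domain and $\mathcal C$ the class. This ratio never exceeds $3/4$, and they show that the LP has integrality gap $3/4$ for MNCT$^+$ with $k=1$.

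A small example suggests how to do better. Rounding performs worst when each target rules out each other target with probability $1/2$, so that a quarter of the pairs clash. Suppose that three equally large groups of targets switch to examples by which, among these groups, the first rules out the second, the second the third, and the third the first. Each group can do this while still ruling out half of all targets, provided suitable examples exist. Pairs among the three groups are then never separated twice, so more pairs are separated in total. We show that either such a cycle exists or the instance can be solved almost exactly.

### 1.1 Related Work

Most work on non-clashing teaching concerns the budget needed to remove all clashes (Kirkpatrick et al., 2019; Fallat et al., 2023), including recent complexity results for graph classes (Bhore et al., 2026; Khazaliya and Kuske, 2026). To our knowledge, the guarantees of Anonymous (2026) are the best available for the maximization problem. Their LP and its rounding are the starting point of Section 5.

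We use several older ideas. Our greedy algorithm adapts the halving argument for recursive teaching (Doliwa et al., 2014). Lemma 4.1 is a variant of the Ramsey argument for unavoidable traces of Balogh and Bollobás (2005). The gain from a cycle is analogous to the gain over independent guessing in Levine's hat puzzle (Buhler et al., 2021).

Our approximation scheme uses exhaustive sampling (Arora et al., 1999) with logarithmic samples, as for free games (Aaronson et al., 2014). Its lower bound follows the block reductions for free games (Aaronson et al., 2014; see also Golowich, 2026). The weighted lower bound uses the covering gadget of Lund and Yannakakis (1994). In both reductions, the additional difficulty is that a target may select examples intended for other targets.

### 1.2 Our Contributions

Table 1 lists our results. All algorithms are deterministic, and $\varepsilon>0$ is any fixed constant.

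**Table 1: Comparison with the guarantees in Anonymous (2026).**

| Type | Setting | Previous ratio | Our result |
|---|---|---|---|
| Polynomial time | MNCT; $k\ge2$ in the input | tends to $1-1/e$ | $1-4^{-k}-\varepsilon$ (Theorem 4.4) |
| | MNCT; fixed $k$ | $3/4$ | $1-4^{-k}+\delta_k$, $\delta_k>0$ (Theorem 5.4) |
| | MNCT$^+$; fixed $k$ | $3/4$ | $3/4+10^{-100}$ (Theorem 5.3) |
| Quasi-polynomial time | MNCT, any $k$; MNCT$^+$, fixed $k$ | at most $3/4$ | $1-\varepsilon$ (Theorem 3.3) |
| Hardness | MNCT, MNCT$^+$; $k=1$ | | no PTAS under ETH (Theorem 6.1) |
| | Weighted MNCT$^+$; fixed $k$ | $3/4$ | $3/4+\varepsilon$ is NP-hard (Theorem 6.2) |

For example, the ratio for MNCT exceeds $15/16$ when $k=2$ and $63/64$ when $k=3$. For MNCT$^+$ the gain is small and we have not optimized it. Both of its hypotheses are necessary unless P = NP: unit weights by Theorem 6.2, and a bounded budget by the $(1-1/e+\varepsilon)$-hardness of Anonymous (2026, Theorem 5.1). The running times in Sections 4 and 5 involve very large constants, whereas the $(1-2^{-k})$-approximation in Section 3 is a simple greedy procedure.

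Statements marked "\*" are proved in Appendix A.

## 2 Preliminaries and Problem Definition

The input lists a class $\mathcal C$ of $m\ge2$ distinct subsets of a finite set $\mathcal X$, and a budget $1\le k\le|\mathcal X|$. Put $n=m|\mathcal X|$. We write $u(x)\in\{0,1\}$ for the label of example $x$ under target $u$.

**Definition 2.1.** A *teaching map* gives each $u\in\mathcal C$ a set $T(u)\subseteq\mathcal X$ of size at most $k$. Distinct targets $u,v$ are *separated* if they disagree on some example of $T(u)\cup T(v)$, and they *clash* otherwise. MNCT maximizes the number $\mathrm{sep}(T)$ of separated unordered pairs. MNCT$^+$ adds the requirement $T(u)\subseteq u$. The weighted variants maximize the total weight of the separated pairs.

The *mass* of $Y\subseteq\mathcal C$ is $\mu(Y)=|Y|/m$, and the *distance* between two subsets is the mass of their symmetric difference. The symbol $\mathbb E$ averages over independent uniform $u,v\in\mathcal C$. For a function $f(u,v)$, let $f^*(u,v)=f(v,u)$, and let $\int_S f=\mathbb E[1_Sf]$ for $S\subseteq\mathcal C^2$. We write $z_+=\max\{z,0\}$.

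The following description covers both versions. The *exclusion set* of a labeled sample consists of the targets inconsistent with it. Let $\mathcal N$ be the family of exclusion sets of samples of size at most $k$, using only positive labels for MNCT$^+$. Then $\varnothing\in\mathcal N$ and $|\mathcal N|\le(2|\mathcal X|+1)^k$. A target $u$ can use a sample with exclusion set $N$ exactly when $u\notin N$, in which case $N$ is *available* to $u$. A teaching map thus amounts to an *assignment* of an available set $N_u$ to each $u$. Its *value* is
$$\Pr_{u,v}[v\in N_u\text{ or }u\in N_v]=2\,\mathrm{sep}(T)/m^2 .$$
Let $\mathrm{opt}$ be the maximum value.

A *fractional assignment* gives each $u$ a distribution $\lambda_u$ on its available sets. Its *kernel* is $a(u,v)=\Pr_{N\sim\lambda_u}[v\in N]$. Since $a(u,u)=0$, independent sampling has expected value
$$F(a)=\mathbb E[a+a^*-aa^*].$$
To *round* a fractional assignment means to compute an assignment of value at least $F(a)$, as in Appendix B.

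## 3 A Basic Greedy Algorithm

### 3.1 Peeling

Start with $R=\mathcal C$. Choose $N\in\mathcal N$ so that $R\setminus N$ is nonempty and as small as possible. Assign $N$ to the *group* $R\setminus N$, remove this group from $R$, and repeat until $R$ is empty. The set assigned to a group contains all later groups, so targets in different groups are separated.

**Lemma 3.1 (\*).** *For both versions, peeling has value at least $(1-\mathrm{opt})\,\mathrm{opt}$.*

In the unrestricted version, run peeling with budget one. Whenever $|R|\ge2$, some example is nonconstant on $R$, and its minority label shows that the next group has size at most $|R|/2$. Repeat the procedure inside each group, for $k$ rounds in total. Every final group has size at most $\max\{1,m/2^k\}$, so each target clashes with at most $(m-1)/2^k$ others.

**Theorem 3.2.** *For MNCT and every $k$, a teaching map separating at least $(1-2^{-k})\binom m2$ pairs can be found in polynomial time.*

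### 3.2 An approximation scheme

By Lemma 3.1, peeling is a $(1-\varepsilon)$-approximation whenever $\mathrm{opt}\le\varepsilon$. For all other instances, additive error $\varepsilon^2$ suffices, and exhaustive sampling provides it.

**Theorem 3.3 (\*).** *Both versions admit a $(1-\varepsilon)$-approximation in time $n^{O(k^2\varepsilon^{-4}\log n)}$. For MNCT, time $n^{O_\varepsilon(\log n)}$ suffices for all $k$.*

## 4 An Improved Algorithm Based on Chains

This section treats MNCT with $k\ge2$. The greedy algorithm gains a factor $2^{-k}$ per pair. We now gain this factor from each of the two targets of a pair.

### 4.1 Extracting chains

Let $\mathrm{dist}(x,x')=\mu\{v:v(x)\ne v(x')\}$, always measured in the whole class. Fix an integer $t\ge2$ and put $\ell=t^3$. A *chain* consists of distinct examples $x_0,\dots,x_\ell$ and distinct targets $u_1,\dots,u_\ell$, its *members*, such that

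1. $u_i(x_{i-1})\ne u_i(x_i)$ for all $i\ge 1$;
2. for some $\rho\in[0,1]$, all distances $\mathrm{dist}(x_i,x_j)$ with $i\ne j$ lie in $[\rho,\rho+t^{-2}]$.

**Lemma 4.1 (\*).** *There is $M=M(t)$ such that every set of at least $M$ targets contains the members of a chain. Such a chain can be found in time $O_t(\mathrm{poly}(n))$.*

Repeatedly extract a chain and set its members aside, until fewer than $M$ targets remain. Different chains may share examples. Call a target *mixed* if it takes each label at least $t^2$ times on the examples of some extracted chain. It need not be a member of that chain. Call all other targets *pure*.

### 4.2 Selecting examples

A pure target that is the member $u_i$ of a chain selects $x_{i-1}$ and $x_i$. A pure target that belongs to no chain selects nothing.

A mixed target $u$ fixes a chain witnessing that it is mixed. Let $P_u$ and $Q_u$ be its positive and negative examples on that chain. It draws $\lfloor k/2\rfloor$ uniform examples from each set, with replacement. If $k$ is odd, it also makes one *fair draw*: it picks $P_u$ or $Q_u$ by a fair coin and draws uniformly from that set. All draws are independent.

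Let $c(u,v)$ be the probability that $v$ agrees with $u$ on $T(u)$. Distinct targets clash with probability $c(u,v)c(v,u)$. For mixed $u$, let $p_u(v)$ and $q_u(v)$ be the fractions of $P_u$ and $Q_u$ that $v$ labels positively, and put $e_u(v)=|p_u(v)-q_u(v)|$. The examples of a chain are nearly equidistant, so most targets see almost no difference between the two sets.

**Lemma 4.2 (\*).** *Let $u$ be mixed. Then $\mathbb E_v\,e_u(v)\le2/t$. Moreover, $c(u,v)\le2^{-k}+e_u(v)$ for every $v$, and $c(u,v)\le1/t+e_u(v)$ for every pure $v$.*

Two pure targets rarely clash, because their labels rarely change along a chain. This gives the following bound.

**Lemma 4.3 (\*).** *If $m\ge tM$ and the pure targets have mass $\beta$, the expected number of clashing pairs is at most $\big((1-\beta)4^{-k}+21/t\big)\binom m2$.*

Take $t=\lceil21/\varepsilon\rceil$ and derandomize as in Appendix B. If $m<tM$, merge examples that every target labels identically. At most $2^m$ examples remain, so exhaustive search takes time depending only on $\varepsilon$.

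**Theorem 4.4.** *For every $\varepsilon\in(0,1)$, MNCT with any budget $k\ge2$ admits a $(1-4^{-k}-\varepsilon)$-approximation in time $f(\varepsilon)\,\mathrm{poly}(n)$, for some function $f$. Once $m$ exceeds a constant depending only on $\varepsilon$, the algorithm separates at least $(1-4^{-k}-\varepsilon)\binom m2$ pairs.*

## 5 Beating the Integrality Gap

### 5.1 Few centers or a cyclic triple

If the exclusion sets form boundedly many tight clusters, the targets fall into boundedly many types, and enumeration is almost exact.

**Lemma 5.1 (\*).** *Let $K$ be fixed and $\mathcal L\subseteq\mathcal N$. Suppose we are given at most $K$ subsets of $\mathcal C$, called centers, such that each set of $\mathcal L$ is within distance $\eta$ of a center. In time polynomial in $m$ and $|\mathcal N|$, we can find an assignment whose value is within $4\eta$ of the best assignment using only $\mathcal L\cup\{\varnothing\}$.*

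Otherwise we find the cycle from the introduction. A *cyclic triple of mass $y$* consists of sets $N_1,N_2,N_3$ and disjoint sets $Y_1,Y_2,Y_3\subseteq\mathcal C$, each $Y_i$ of mass $y$, such that
$$N_i\cap Y=Y_{i+1},\qquad\text{where }Y=Y_1\cup Y_2\cup Y_3$$
and indices are taken modulo three. In particular, $N_i$ is available to every target in $Y_i$.

**Lemma 5.2 (\*).** *For each $\eta\in(0,1]$ there is $K(\eta)$ such that any $K(\eta)$ subsets of $\mathcal C$ at pairwise distance at least $\eta$ include the sets $N_1,N_2,N_3$ of a cyclic triple of mass at least $\lceil4/\eta\rceil^{-4}$. The triple can be found in polynomial time.*

### 5.2 An algorithm for both versions

Set $\tau=10^{-50}$ and $\eta=1/200$. Compute a fractional assignment whose kernel $a$ maximizes $\mathbb E\min\{1,a+a^*\}$. This is the configuration LP of Anonymous (2026) with $r=k$, and its optimum is at least $\mathrm{opt}$.

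Let $b$ be the kernel of an assignment giving each target $u$ a largest available set, and let $D(u)$ be the mass of that set. Put
$$\bar D=\mathbb E\,D(u),\qquad \mathcal L=\{N\in\mathcal N:\mu(N)\ge\bar D-\sqrt\tau\}.$$
Greedily choose a maximal subfamily $\mathcal M\subseteq\mathcal L$ with pairwise distances at least $\eta$. Return the best of four candidates:

1. The result of peeling.
2. The rounding of $a$.
3. The rounding of $(1-\tau)a+\tau b$.
4. If $|\mathcal M|<K(\eta)$, the assignment from Lemma 5.1 with centers $\mathcal M$. Otherwise, find a cyclic triple in $\mathcal M$, assign $N_i$ to each target of $Y_i$, keep the LP distributions of all other targets, and round.

If the first three candidates fail, the analysis shows that $D(u)$ is almost constant. Consequently, an optimal assignment mostly uses $\mathcal L$, and switching to sets of $\mathcal L$ costs almost nothing to first order. The fourth candidate then succeeds in either case.

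**Theorem 5.3 (\*).** *Both MNCT and MNCT$^+$ admit a $(3/4+10^{-100})$-approximation in time $|\mathcal X|^{O(k)}\mathrm{poly}(m)$.*

The same dichotomy, combined with chains, removes the loss $\varepsilon$ from Theorem 4.4 for fixed budgets.

**Theorem 5.4 (\*).** *For every fixed $k\ge1$ there is $\delta_k>0$ such that MNCT admits a polynomial-time $(1-4^{-k}+\delta_k)$-approximation.*

## 6 Hardness of Approximation

### 6.1 Quasi-polynomial time is necessary

The Exponential Time Hypothesis (ETH) implies that 3SAT with $h_0$ clauses cannot be decided in time $2^{o(h_0)}$ (Impagliazzo et al., 2001). We use the PCP theorem of Dinur (2007), followed by the occurrence reduction of Papadimitriou and Yannakakis (1991). For constants $B$ and $\gamma>0$, these transform the formula in polynomial time into one with $h\le h_0\,\mathrm{polylog}\,h_0$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in between one and $B$ clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every truth assignment violates at least $\gamma h$ clauses.

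Let $s=\lceil\sqrt h\rceil$. Greedily color the clauses with $3B$ colors so that clauses of one color share no variable. Cut the color classes into at most $s+3B$ *rows* of at most $s$ clauses each. Each variable shares a row with fewer than $3Bs$ others, so a second greedy coloring divides the variables into at most $3Bs$ *columns*, each having at most one variable in any row. Thus a row and a column share at most one literal occurrence, and a column has at most $s+3B$ variables. Add empty rows and columns until there are $t=\Theta(\sqrt h)$ of each.

The targets form six parts of size $t$: the rows $L$, the columns $R$, and four parts of *guards* $L_0,L_1,R_0,R_1$. Each example has an owner, and we describe it by the targets that contain it.

- A row $u$ owns one example for each way of picking one literal from each of its clauses. It lies in $u$, in all of $R_1$, and in the columns whose shared occurrence with $u$ is picked.
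- A column $v$ owns one example for each truth assignment to its variables. It lies in $v$, in all of $L_1$, and in the rows whose shared occurrence with $v$ is false.
- A guard $w\in L_0\cup L_1$ owns one example, lying in $w$ and all of $L$. A guard $w\in R_0\cup R_1$ owns one example, lying in $w$ and all of $R$.

The instance has size $n=2^{O(\sqrt h)}$. The guards force almost every target in a good solution to select an example that it owns.

**Theorem 6.1 (\*).** *Assuming ETH, there is $\varepsilon_0>0$ such that, for every fixed $c\in(0,1)$, neither MNCT nor MNCT$^+$ admits a $(1-\varepsilon_0)$-approximation in time $n^{O((\log n)^{1-c})}$, even when $k=1$.*

### 6.2 The threshold for weighted MNCT$^+$

A Label Cover instance is a simple bipartite graph without isolated vertices, with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. For every $\gamma>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\gamma$ fraction of the edges (Arora et al., 1998; Raz, 1998).

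A *test* is a triple $(e,j,\phi)$, where $e$ is an edge, $j\in\{1,\dots,k\}$, and $\phi:\Sigma\to\{0,1\}$. Number the tests $1,\dots,J$. Put $Q=2^{k|\Sigma|}$ and choose an odd prime $p>J$ of polynomial size such that
$$4kJ^2/(p-1)\le\gamma,\qquad Q^2/(\sqrt p-1)\le\gamma .$$

Each vertex $w$ becomes a *cloud* of targets $(w,z)$ with $z\in\mathbb F_p^2$. If test number $c$ has an edge with left endpoint $w$ and right endpoint $w'$, it *links* $(w,z)$ to $(w',z+(t,ct^2))$ for all $z$ and all $t\in\mathbb F_p\setminus\{0\}$. These $Jp^2(p-1)$ links are distinct. They have weight one, and all other pairs have weight zero.

Each target $u$ owns examples $x_{u,j,\sigma}$ for $1\le j\le k$ and $\sigma\in\Sigma$. Such an example is absent exactly from the targets linked to $u$ by a test $(e,j,\phi)$ with

- $\phi(\pi_e(\sigma))=1$, if $u$ is on the left;
- $\phi(\sigma)=0$, if $u$ is on the right.

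To make the targets distinct, add for each target a marker example that is absent from it alone.

**Theorem 6.2 (\*).** *For every fixed $k\ge1$ and $\varepsilon>0$, weighted MNCT$^+$ has no polynomial-time $(3/4+\varepsilon)$-approximation unless P = NP, even with weights in $\{0,1\}$.*

## 7 Conclusion

For every fixed budget, both unweighted versions can be approximated beyond $3/4$ in polynomial time, and for MNCT the loss is below $4^{-k}$. For weighted MNCT$^+$, the ratio $3/4$ of Anonymous (2026) is the exact threshold. The exact polynomial-time thresholds of the unweighted problems remain open, as does that of weighted MNCT. In particular, Theorem 6.1 concerns $k=1$, and we have not ruled out a PTAS for MNCT at a fixed budget $k\ge2$.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Let $g$ be the mass of a largest group, and let $W$ be the value of peeling. Since different groups are separated, $W\ge1-g$ and $W\ge2g(1-g)$.

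Let $R$ be the remaining set just before this group is removed, and let $r=\mu(R)$. By the greedy choice, every set $N$ available to a member of $R$ satisfies $\mu(R\cap N)\le r-g$. In any assignment, the pairs in $R\times R$ therefore contribute at most $2r(r-g)$. The other pairs contribute at most $1-r^2$. Hence
$$\mathrm{opt}\le2(r-g)+2(1-r)=2(1-g),$$
so $W\ge g\,\mathrm{opt}$. Finally, $g\ge1-W\ge1-\mathrm{opt}$. ∎

### A.2 Proof of Theorem 3.3

Put $\alpha=\varepsilon^2/2$. For a fractional assignment $\lambda$ and a set $N$ available to $u$, define
$$g_\lambda(u,N)=\Pr_{v,\;N'\sim\lambda_v}[v\in N\text{ or }u\in N'].$$
This is linear in $\lambda$, and independent sampling has expected value $\mathbb E_u\sum_N\lambda_u(N)g_\lambda(u,N)$.

Enumerate all lists $(v_j,N_j)_{j\le s}$ in $\mathcal C\times\mathcal N$, where $s=O(\alpha^{-2}\log(m|\mathcal N|))$. For each list, let $\tilde g(u,N)$ be the fraction of indices $j$ with $v_j\in N$ or $u\in N_j$. Solve the LP that maximizes $\mathbb E_u\sum_N\lambda_u(N)\tilde g(u,N)$ over fractional assignments satisfying $|g_\lambda(u,N)-\tilde g(u,N)|\le\alpha$ for all $u$ and available $N$. If it is feasible, round its solution. The resulting value is at least the LP objective minus $\alpha$.

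Now sample $s$ uniform targets together with their sets in an optimal assignment. By Hoeffding's inequality and a union bound, this assignment is feasible for the resulting LP with positive probability. Its objective is then at least $\mathrm{opt}-\alpha$. Some list therefore yields value at least $\mathrm{opt}-\varepsilon^2$.

By Lemma 3.1, the better of this solution and peeling has ratio at least $1-\varepsilon$. The running time follows from $m|\mathcal N|=n^{O(k)}$. For MNCT with $k\ge\log_2(1/\varepsilon)$, use Theorem 3.2 instead. ∎

### A.3 Proof of Lemma 4.1

By Ramsey's theorem, there is $r$ such that every coloring of the pairs of an $r$-set with $t^2$ colors has a monochromatic subset of size $\ell+1$. Put $M=2^{2r}$, and let $W_0$ be the given set of targets.

For $i=1,\dots,2r$, choose an example $x_i$ that is nonconstant on $W_{i-1}$, and let $b_i$ be a majority label there. Put $W_i=\{u\in W_{i-1}:u(x_i)=b_i\}$ and choose $u_i\in W_{i-1}\setminus W_i$. This is possible because $|W_{i-1}|\ge2^{2r-i+1}\ge2$. The examples are distinct, the targets are distinct, and
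$$u_i(x_i)=1-b_i,\qquad u_i(x_j)=b_j\quad(j<i).$$

Keep $r$ indices with a common value of $b_i$. Then $u_i(x_j)\ne u_i(x_i)$ for all kept $j<i$. Divide $[0,1]$ into $t^2$ equal intervals, and color $\{i,j\}$ by an interval containing $\mathrm{dist}(x_i,x_j)$. A monochromatic set of $\ell+1$ indices, in increasing order and with its first target discarded, is a chain. The search for this set takes time depending only on $t$. ∎

### A.4 Proof of Lemma 4.2

Write $p,q,e$ for $p_u(v),q_u(v),e_u(v)$. We have
$$e^2=\big[p(1-q)+q(1-p)\big]-p(1-p)-q(1-q).$$
Averaged over $v$, the bracket is the mean distance between $P_u$ and $Q_u$, which is at most $\rho+t^{-2}$. The average of $2p(1-p)$ is the mean distance between two independent uniform examples of $P_u$. Since $|P_u|\ge t^2$, this is at least $(1-t^{-2})\rho$. The same holds for $q$. Thus $\mathbb E_v e^2\le2t^{-2}$, and $\mathbb E_v e\le2/t$.

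A fair draw is consistent with $v$ with probability $(p+1-q)/2\le(1+e)/2$. One draw from each set is consistent with probability $p(1-q)\le((p+1-q)/2)^2$. Hence $c(u,v)\le((1+e)/2)^k$. The second claim now follows from convexity on $[0,1]$, which gives
$$\Big(\frac{1+e}2\Big)^j\le2^{-j}+e\qquad(j\ge1).\tag{1}$$

Let $v$ be pure, and let $z$ be its fraction of positive labels on $P_u\cup Q_u$. Then $z(1-z)\le t^2/(\ell+1)\le1/t$. Since $k\ge2$ and $z$ lies between $p$ and $q$,
$$c(u,v)\le p(1-q)\le z(1-z)+|p-z|+|q-z|\le1/t+e.\qquad∎$$

### A.5 Proof of Lemma 4.3

By Lemma 4.2 and $c\le1$, two mixed targets $u,v$ clash with probability at most $4^{-k}+e_u(v)+e_v(u)$. There are at most $(1-\beta)\binom m2$ such pairs. A mixed $u$ and a pure $v$ clash with probability at most $1/t+e_u(v)$. All the terms $e_u(v)$ together sum to at most $2m^2/t$.

Fix a pure $v$. On every extracted chain one of its labels occurs fewer than $t^2$ times, so its label changes at most $2t^2$ times along the chain. It can clash with a pure member $u_i$ only if $v(x_{i-1})\ne v(x_i)$. There are at most $m/t^3$ chains, and fewer than $M\le m/t$ targets lie outside them. Hence $v$ clashes with at most $3m/t$ pure targets.

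The expected total is at most $\big((1-\beta)4^{-k}+1/t\big)\binom m2+5m^2/t$, and $m^2\le4\binom m2$. ∎

### A.6 Proof of Lemma 5.1

Add $\varnothing$ as a center. For each $N\in\mathcal L\cup\{\varnothing\}$, fix a center $\bar N$ within distance $\eta$. The *surrogate value* of an assignment is $\Pr_{u,v}[v\in\bar N_u\text{ or }u\in\bar N_v]$. It differs from the true value by at most $2\eta$. This does not require $\bar N_u$ to be available to $u$.

The *type* of $u$ records which centers contain $u$, and which centers equal $\bar N$ for some $N\in\mathcal L\cup\{\varnothing\}$ available to $u$. There are at most $4^{K+1}$ types. The surrogate value depends only on how many targets of each type use each center, and the types determine which such tables of counts are realizable. Enumerate the at most $(m+1)^{(K+1)4^{K+1}}$ tables and realize one of maximum surrogate value. The loss in true value is at most $4\eta$. ∎

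### A.7 Proof of Lemma 5.2

Put $\ell=\lceil4/\eta\rceil$. Among three sets, the *private part* of one consists of its elements outside the other two. It suffices to find three sets whose private parts all have mass at least $\ell^{-4}$. Trimming these parts to equal size gives a cyclic triple, and we can try all triples.

Choose $K(\eta)$ so that every 3-coloring of the triples of a $K(\eta)$-set has a monochromatic subset of size $\ell+1$. Order the given sets, and suppose every triple has a private part of mass below $\ell^{-4}$. Color the triple by the position (first, second or third) of one such part. Let $S_0,\dots,S_\ell$ be monochromatic, in the given order.

Each target has a binary word recording its membership in $S_0,\dots,S_\ell$. The average number of changes in this word is at least $\ell\eta\ge4$, and the maximum is $\ell$. The targets with at least four changes therefore have mass at least $1/\ell$.

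Such a word contains $01010$ or $10101$ as a subsequence, and hence contains each of $100$, $010$ and $001$. Whatever the common color is, the target lies in one of the chosen small private parts. These have total mass at most $\binom{\ell+1}3\ell^{-4}<1/\ell$, a contradiction. ∎

### A.8 Proof of Theorem 5.3

Once $\mathcal N$ is constructed, every step takes time polynomial in $m$ and $|\mathcal N|$. Suppose for contradiction that all four candidates have value below $(3/4+\tau^2)\,\mathrm{opt}$. By Lemma 3.1, $\mathrm{opt}>1/5$.

**The LP solution.** For $x,z\in[0,1]$,
$$x+z-xz-\tfrac34\min\{1,x+z\}\ge(x-\tfrac12)_+^2 .$$
Indeed, if $x+z\le1$, the left side is $(x+z)/4-xz\ge(x-z)^2/4$, and $x-z\ge2x-1$. If $x+z\ge1$, it is $1/4-(1-x)(1-z)\ge1/4-(1-x)x=(x-1/2)^2$.

Put $\xi=(a-1/2)_+$ and $d=\mathbb Ea$. The inequality gives $F(a)\ge\frac34\mathrm{opt}+\mathbb E\xi^2$. Since the second candidate fails and the LP optimum is at most $2d$,
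$$\tfrac34\mathrm{opt}\le F(a)\le\tfrac34\mathrm{opt}+\tau^2,\qquad\mathbb E\xi\le\tau,\qquad d\ge\mathrm{opt}/2.\tag{2}$$
In particular, no candidate has value above $F(a)+\tau^2$. We will use the expansion
$$F(a+\Delta)-F(a)=2\,\mathbb E[\Delta(1-a^*)]-\mathbb E[\Delta\Delta^*].\tag{3}$$

**The largest available sets have almost equal mass.** Apply (3) to the third candidate, with $\Delta=\tau(b-a)$. Since $|\Delta|\le\tau$, we obtain $\mathbb E[(b-a)(1-a^*)]\le\tau$. Now $\mathbb E[b(1-a^*)]\ge\bar D/2-\tau$ and $\mathbb E[a(1-a^*)]=F(a)-d$. Hence $\bar D/2+d\le\frac34\mathrm{opt}+3\tau$, and (2) yields
$$\bar D\le\mathrm{opt}/2+6\tau\le d+6\tau.\tag{4}$$

Let $N$ be available to $u$. If $v\notin N$, then $N$ is also available to $v$, so $D(v)\ge\mu(N)$. Therefore
$$1[v\notin N]\,(D(u)-D(v))_+\le D(u)-\mu(N).$$
Averaging over $u$, $v$ and the LP distribution of $u$ gives $\mathbb E[(1-a)(D(u)-D(v))_+]\le\bar D-d\le6\tau$. Using $1-a\ge1/2-\xi$ and Jensen's inequality,
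$$\mathbb E(D(u)-\bar D)_+\le\mathbb E(D(u)-D(v))_+\le14\tau.\tag{5}$$

**Case 1: $|\mathcal M|<K(\eta)$.** Let $(N_u)$ be an optimal assignment. By (4), $\mathbb E\mu(N_u)\ge\mathrm{opt}/2\ge\bar D-6\tau$. By (5), $\mathbb E(\mu(N_u)-\bar D)_+\le14\tau$. Hence $\mathbb E(\bar D-\mu(N_u))_+\le20\tau$. By Markov's inequality, the targets with $N_u\notin\mathcal L$ have mass at most $20\sqrt\tau$. Assigning $\varnothing$ to them loses at most $40\sqrt\tau$.

By maximality, each set of $\mathcal L$ is within distance $\eta$ of a set of $\mathcal M$. The fourth candidate therefore has value at least
$$\mathrm{opt}-40\sqrt\tau-4\eta\ge\mathrm{opt}-\tfrac1{25}\ge\tfrac45\,\mathrm{opt},$$
a contradiction.

**Case 2: $|\mathcal M|\ge K(\eta)$.** The cyclic triple has mass $y\ge800^{-4}>10^{-12}$. Let $Z=Y\times\mathcal C$, and put $w(u,v)=1[v\in N_i]$ for $u\in Y_i$. The fourth candidate rounds $a+\Delta$, where $\Delta=w-a$ on $Z$ and $\Delta=0$ elsewhere. The linear term of (3) equals
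$$\mathbb E\Delta+\int_Zw(1-2a^*)-\int_Za(1-2a^*).$$
We bound its three parts.

- Since $N_i\in\mathcal L$ and $\mathbb E_v\,a(u,v)\le D(u)$, (5) gives $\mathbb E\Delta\ge-\sqrt\tau-14\tau$.
- Inside $Y\times Y$, the function $w$ is the indicator of $\bigcup_iY_i\times Y_{i+1}$. On the rest of $Z$, we have $w(1-2a^*)\ge-2\xi^*$. So the first integral is at least $\sum_i\int_{Y_i\times Y_{i+1}}(1-2a^*)-2\tau$.
- By (2), $\mathbb E[a(1-2a^*)]=2F(a)-3d\le2\tau^2$. The integrand is at least $-2\xi^*$ everywhere, so its integral over $Z$ is at most $2\tau^2+2\tau\le4\tau$.

The product $\Delta\Delta^*$ is symmetric and vanishes outside $Y\times Y$. It equals $aa^*$ on $Y_i\times Y_i$ and $-(1-a)a^*$ on $Y_i\times Y_{i+1}$. Substituting into (3),
$$\begin{aligned}
F(a+\Delta)-F(a)&\ge\sum_i\Big[\int_{Y_i\times Y_{i+1}}\big(1-2a^*+2(1-a)a^*\big)-\int_{Y_i\times Y_i}aa^*\Big]-\sqrt\tau-20\tau\\
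&=3y^2-\int_{Y\times Y}aa^*-\sqrt\tau-20\tau .
\end{aligned}$$
Finally, $aa^*\le1/4+\xi+\xi^*$, so the last integral is at most $9y^2/4+2\tau$. The gain is at least $3y^2/4-\sqrt\tau-22\tau$. This exceeds $\tau^2$, because $3y^2/4>7\cdot10^{-25}$ and $\sqrt\tau=10^{-25}$. This contradiction completes the proof. ∎

### A.9 Proof of Theorem 5.4

Theorem 5.3 covers $k=1$, so let $k\ge2$. Put
$$\eta=4^{-k}/(8k),\qquad y_0=\lceil4/\eta\rceil^{-4},\qquad\beta_0=4^{-k}y_0^2 .$$
Let $t\ge9$ be a large constant depending on $k$. As in Section 4, we may assume $m\ge tM(t)$. By Theorem 3.2, $\mathrm{opt}\ge\frac34(1-1/m)\ge2/3$.

Among the exclusion sets of single labeled examples, consider those of mass at least $1/2$, and choose a maximal subfamily with pairwise distances at least $\eta$.

Suppose it has fewer than $K(\eta)$ members. Reversing the label of an example complements its exclusion set. Hence these members, their complements and $\varnothing$ approximate every budget-one exclusion set within $\eta$. Their $k$-fold unions approximate every set of $\mathcal N$ within $k\eta$. Lemma 5.1 gives value at least $\mathrm{opt}-4^{-k}/2\ge(1-\frac34\cdot4^{-k})\,\mathrm{opt}$.

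Otherwise, Lemma 5.2 gives a cyclic triple of mass $y\ge y_0$, where each $N_i$ comes from one example and has mass at least $1/2$. Extract chains as in Section 4. If the pure targets have mass at least $\beta_0$, Lemma 4.3 bounds the expected fraction of clashing pairs by $(1-\beta_0)4^{-k}+21/t$.

It remains to treat the case where the pure targets have mass below $\beta_0$. They now select nothing. Each mixed target makes $k$ independent fair draws, except that a mixed target in $Y_i$ replaces its last draw by the example defining $N_i$. Let $\Delta(u,v)=1[v\in N_i]-1/2$ for $u\in Y_i$, let $\Delta(u,v)=0$ for $u\notin Y$, and put $h=1/2-\Delta$. By (1), the new consistency probabilities satisfy
$$c(u,v)\le2^{1-k}h(u,v)+e_u(v)\qquad\text{for mixed }u.$$
We have $\mathbb E\Delta\ge0$. The product $\Delta\Delta^*$ is $1/4$ on the three blocks $Y_i\times Y_i$, is $-1/4$ on the other six blocks of $Y\times Y$, and is zero elsewhere. Thus
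$$\mathbb E[hh^*]=\tfrac14-\mathbb E\Delta+\mathbb E[\Delta\Delta^*]\le\tfrac14(1-3y^2).$$
The expected number of ordered clashing pairs, divided by $m^2$, is therefore at most
$$4^{-k}(1-3y^2)+4/t+2\beta_0\le4^{-k}-\beta_0+4/t .$$
Dividing by $m(m-1)$ instead adds $O(1/t)$. For large enough $t$, derandomization gives the theorem in all cases with $\delta_k=4^{-k}\beta_0/2$. ∎

### A.10 Proof of Theorem 6.1

Call a target *honest* if it selects an example that it owns. Such an example is positive. Two honest targets clash only if each contains the other's example. By construction, this happens exactly for a row and a column whose shared occurrence is picked by the row and falsified by the column. Since every target owns an example, and guard examples distinguish rows from columns, this also shows that all targets are distinct.

If the formula is satisfiable, let all targets be honest, with the columns following a satisfying assignment and the rows picking true literals. This positive map has no clashes.

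Now suppose the formula is unsatisfiable, and consider an unrestricted map with at most $\zeta^2t^2$ clashes, where $\zeta>0$ is a small constant and $h$ is large. We may assume that every target selects exactly one example. Classify the dishonest targets by their own part $P$ and the part $O$ of the owner of their example.

Unless $\{P,O\}=\{L,R\}$, all examples owned in $O$ have one common label on $P$, except at their owners. Two targets of the class then clash unless one owns the other's example. A class of size $z$ thus has at least $\binom z2-z$ clashes, which gives $z\le2\zeta t+3$. In particular, at least half of each guard part is honest.

Suppose a row selects an example owned by a column and gives it label $b$. All guards in $L_b$ give this example the same label, and the row contains their examples. So the row clashes with every honest guard in $L_b$, and there are at most $2\zeta^2t$ such rows. The same holds for columns. Altogether, $O(\zeta t+1)$ targets are dishonest.

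Read a truth assignment from the honest columns and extend it arbitrarily. Each row or column involves $O(\sqrt h)$ clauses, so $O(\zeta h+\sqrt h)$ clauses involve a dishonest one. In each other violated clause, the picked literal is false and causes a clash. Different clauses cause different clashes, since a row and a column share at most one occurrence. Hence
$$\gamma h\le\zeta^2t^2+O(\zeta h+\sqrt h),$$
which is false for a sufficiently small constant $\zeta$ and large $h$.

Since $\binom{6t}2\le18t^2$, an approximation with $\varepsilon_0=\zeta^2/18$ decides satisfiability. The stated running time would be $2^{O(h^{1-c/2})}=2^{o(h_0)}$, contradicting ETH. ∎

### A.11 Proof of Theorem 6.2

Given a satisfying labeling $\sigma$, let each target $u$ in the cloud of $w$ select $x_{u,j,\sigma(w)}$ for all $j$. For a link with test $(e,j,\phi)$ and $e=ww'$, we have $\phi(\pi_e(\sigma(w)))=\phi(\sigma(w'))$. The left target separates the link if this bit is one, and the right target does so otherwise. All links are separated.

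Now suppose that every labeling satisfies at most a $\gamma$ fraction of the edges, and fix a positive teaching map.

**Examples owned by other targets.** Two distinct targets have at most $2J^2$ common neighbors in the link graph. This is clear if they lie on opposite sides. If they lie on the same side, a common neighbor reached by tests $c_1,c_2$ gives a solution of
$$(t_1,c_1t_1^2)-(t_2,c_2t_2^2)=(d_1,d_2),$$
where $(d_1,d_2)$ is, up to sign, the difference of their positions in $\mathbb F_p^2$. Eliminating $t_1$ gives
$$(c_1-c_2)t_2^2+2c_1d_1t_2+c_1d_1^2-d_2=0 .$$
This polynomial is zero only if $c_1=c_2$ and $d_1=d_2=0$, in which case the targets coincide. Each pair of tests thus contributes at most two common neighbors.

An owned example is absent only from neighbors of its owner. When another target selects it, that selection separates at most $2J^2$ links. A selected marker separates at most one. There are at most $2Jp^2$ targets, so deleting all these selections reduces the separated fraction of links by at most $4kJ^2/(p-1)\le\gamma$.

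**Independence of the endpoints.** Each target now has a list of at most $k$ pairs $(j,\sigma)$, and there are at most $Q$ possible lists. Whether a link is separated depends only on its test and the two lists.

The links of test $c$ form a bipartite Cayley graph of degree $p-1$ on $\mathbb F_p^2$. Its nontrivial singular values are
$$\Big|\sum_{t\ne0}e^{2\pi i(\alpha t+\beta ct^2)/p}\Big|,\qquad(\alpha,\beta)\ne(0,0).$$
These are at most $\sqrt p+1$, since a quadratic Gauss sum has modulus $\sqrt p$. By the expander mixing lemma, the probability that a random link of this test has a given pair of lists is within $1/(\sqrt p-1)$ of the probability for independent uniform targets of the two clouds. Up to an error $Q^2/(\sqrt p-1)\le\gamma$, the separated fraction is therefore the success probability of the following experiment. Choose an independent uniform target in each cloud, and apply a uniform test to the lists chosen at its two endpoints.

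**The experiment.** Fix the chosen lists. Call an edge $e$ *consistent* if $\pi_e$ maps a label in its left list to a label in its right list. Picking a random entry of each nonempty list satisfies a consistent edge with probability at least $k^{-2}$. Hence at most a $k^2\gamma$ fraction of the edges are consistent.

For an inconsistent edge, let $l_j$ count the entries with first coordinate $j$ in its two lists, so $\sum_jl_j\le2k$. The test $(e,j,\phi)$ fails if $\phi$ is zero on the projected left labels of these entries and one on their right labels. These two sets of labels are disjoint, so a uniform $\phi$ does this with probability at least $2^{-l_j}$. By convexity, $\frac1k\sum_j2^{-l_j}\ge1/4$.

The original map therefore separates at most a $3/4+(k^2+2)\gamma$ fraction of the links. Choosing $\gamma<\varepsilon/(k^2+2)$ proves the theorem. ∎

## B Derandomization

We use conditional expectations, as does Anonymous (2026). Each of our random teaching maps is built from at most $km$ independent draws with explicitly listed rational distributions. A pair clashes exactly when every draw of its two targets fails to separate it. After any draws have been fixed, its clash probability is a product of at most $2k$ computable factors. We fix the draws one at a time, each time choosing an outcome that minimizes the sum of these probabilities. The final map has no more clashes than the original expectation, and the time is polynomial in $n$ and the total size of the distributions.
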